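# One Complete Chromatogram Determines a Smooth Single-Solute Adsorption Isotherm on the Range Reached in the Column

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse method of preparative chromatography estimates an adsorption isotherm by fitting the signal at the column outlet. It presupposes that the signal determines the isotherm, although the largest concentrations never arrive at the detector. We prove this for one solute in the equilibrium-dispersive model with Danckwerts boundary conditions. Consider one known pulse injection, rectangular or smooth. Its chromatogram, recorded for all times, determines the dispersion coefficient and an arbitrary smooth nondecreasing isotherm, up to the largest concentration reached anywhere in the column. This range is optimal and is strictly larger than the range seen at the detector. No parametric form, analyticity, concavity or smallness is assumed. A finite record determines the isotherm on the range reached during the record, provided that the dispersion coefficient is known and the isotherm is known, or analytic, near zero. The main tool is a nonlinear transmutation that converts the quasilinear parabolic equation into a wave equation. Posterior consistency follows for compactly supported nonparametric priors, when the sampling times cover the half-line.

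## 1. Introduction

In liquid chromatography, a dissolved sample is carried through a packed column and is delayed by adsorption on the packing. The delay depends on concentration through the *adsorption isotherm*, which must be known before a preparative separation can be designed (Guiochon and Lin, 2003). Measuring it point by point takes many experiments. The inverse method instead adjusts the isotherm until a simulated chromatogram agrees with a recorded one (Felinger, Zhou and Guiochon, 2003).

Su, Yao, Li and Zhang (2022) gave this method a Bayesian formulation for bi-Langmuir isotherms. Their consistency theorem assumes an identification condition, which they partially verify for a Gaussian-mixture surrogate. In their single-solute application, quite different parameters fit almost equally well, and they leave identifiability to future work. The underlying question does not depend on a parametric family: how much of the isotherm does one chromatogram determine?

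Uniqueness for solution-dependent coefficients of parabolic equations has a long history. Cannon and DuChateau (1980) and DuChateau (1995) developed monotonicity arguments. Igler, Totsche and Knabner (1998) and Knabner et al. (2005) studied the form-free identification of isotherms from column outflow. Monotonicity separates two coefficients whose difference has a definite sign just after the point where they part. It therefore suits analytic and piecewise analytic classes (Muzylev, 1980; Dümmel, 1986), but two smooth isotherms can cross infinitely often. The reconstruction methods of Kaltenbacher and Rundell (2021) allow non-analytic coefficients. They need a *range condition*, namely that the measured values cover all values of the solution, and this always fails for a chromatogram. Egger, Pietschmann and Schlottbom (2017) treat general coefficients using an infinite family of experiments.

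In this paper we prove uniqueness from a single outlet record, with no analyticity, crossing or range condition, and we find the exact interval on which the isotherm is determined. To our knowledge, no earlier result does this. The key step attaches to each solution of the nonlinear equation a function of one more variable. That function solves a wave equation in one pair of variables and the linear heat equation in another. It reduces the recovery of the high concentrations to a Volterra inequality at the inlet.

Section 2 describes the model and the obstacles. Section 3 states the theorem and reduces it to three propositions, and Section 4 concludes. The supplementary material, Sections S1–S5, contains all the proofs.

## 2. Modeling of single-solute chromatography

### 2.1. Mathematical setting

The mobile-phase concentration $C(x,t)$ satisfies

$$
\begin{cases}
\partial_t\big(C+Fq(C)\big)+uC_x=DC_{xx}, & 0<x<L,\ t>0,\\
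C(x,0)=0,\\
uC(0,t)-DC_x(0,t)=uh(t),\\
C_x(L,t)=0.
\end{cases}\tag{1}
$$

The length $L$, velocity $u$ and phase ratio $F$ are known positive constants, and the injection profile $h$ is known. The unknown is $\xi=(D,q)$, where $D$ is the dispersion coefficient and $q$ is the isotherm. We write

$$
\beta(c)=c+Fq(c),\qquad p=\beta',\qquad R(\xi,t)=C(L,t).
$$

The function $R$ is the chromatogram. For $0<T\le\infty$, let

$$
c_T(\xi)=\sup\{C(x,t):0\le x\le L,\ 0\le t<T\}.
$$

### 2.2. The observation model

For the statistical statement, the data are

$$
r_j=R(\xi^*,t_j)+\zeta_j,\qquad j=1,\dots,n.\tag{2}
$$

The times $t_j$ are i.i.d. with a positive density on $(0,\infty)$. The errors $\zeta_j$ are i.i.d. $N(0,\sigma^2)$, independent of the times, and $\sigma>0$ is known. A prior $\Pi$ on $\xi$ gives a posterior $\Pi_n$.

### 2.3. Difficulties in identification

By Hopf's boundary lemma, $\max_tR(\xi,t)<c_\infty(\xi)$. Concentrations above the peak height affect the detector only through a smoothing equation. Continuing the data back to the inlet is an exponentially unstable sideways problem, whose coefficient is itself unknown.

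Low concentrations cause a second difficulty. The difference of two smooth isotherms may vanish to infinite order at zero and change sign infinitely often there. Neither a Taylor expansion nor a comparison principle detects such a difference.

## 3. Main result and methodology

### 3.1. Identifiability and consistency

We use the following assumptions.

- **(A.1)** $D>0$, $q\in C^\infty([0,\infty))$, $q(0)=0$ and $p>0$.
- **(A.2)** For some $t_*>0$, the function $h\ge0$ is smooth on $[0,t_*]$ and zero on $(t_*,\infty)$. It is not identically zero on any interval $(0,\varepsilon)$.
- **(A.3)** $\Pi$ is carried by a compact set $\Xi$ of pairs satisfying (A.1), and gives positive mass to every neighborhood of $\xi^*\in\Xi$. Isotherms carry the topology of locally uniform convergence of all derivatives.

Assumption (A.1) admits every smooth nondecreasing isotherm through the origin, including S-shaped ones. Assumption (A.2) includes rectangular injections, and its last clause only fixes the origin of time. The set $\Xi$ may be infinite-dimensional. None of the assumptions is an identification condition.

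From now on, subscripts $1,2$ refer to two candidate parameters, and $R_m=R(\xi_m,\cdot)$.

**Theorem 3.1.** *Let $\xi_1,\xi_2$ satisfy (A.1), and let (A.2) hold.*

*(i) $R_1=R_2$ on $(0,\infty)$ if and only if $D_1=D_2$ and $q_1=q_2$ on $[0,c_\infty(\xi_1)]$.*

*(ii) Let $0<T<\infty$ and $D_1=D_2$. Suppose that $q_1-q_2$ does not change sign on some interval $[0,\varepsilon]$ with $\varepsilon>0$. Then $R_1=R_2$ on $(0,T)$ if and only if $q_1=q_2$ on $[0,c_T(\xi_1)]$.*

*(iii) Under (2) and (A.3), for every $\varepsilon>0$,*

$$
\Pi_n\Big(|D-D^*|+\max_{0\le c\le c_\infty(\xi^*)}|q(c)-q^*(c)|\ge\varepsilon\Big)\to0\quad\text{almost surely.}
$$

Part (i) describes exactly what a chromatogram determines. Part (ii) includes breakthrough curves, which correspond to $T\le t_*$. Its sign hypothesis holds if the isotherms agree, or are analytic, on an arbitrarily short interval $[0,\varepsilon]$. Elsewhere they may cross in any manner. Part (iii) needs no correctly specified parametric family.

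For example, let $q(c)=a_Ic/(1+b_Ic)+a_{II}c/(1+b_{II}c)$, with positive parameters and $b_I\ne b_{II}$. A rational function is determined by its values on an interval, so the only exact ambiguity is the exchange of the two sites. Any further spread in fitted values reflects poor conditioning.

### 3.2. Strategy of the proof

Put $\Delta=\beta_1-\beta_2=F(q_1-q_2)$. The three propositions below assume (A.1) and (A.2). The first is a version of the classical monotonicity argument.

**Proposition 3.2 (front).** *Let $D_1=D_2$ and $R_1=R_2$ on $(0,T)$. If $\Delta$ does not change sign near $0$, then $\Delta=0$ near $0$. In every case, all derivatives of $\Delta$ vanish at $0$.*

The second removes the oscillating differences.

**Proposition 3.3 (tail).** *If $R_1=R_2$ on $(0,\infty)$, then $D_1=D_2$ and $\Delta=0$ near $0$.*

At late times, $\Delta$ acts as an unknown source that is constant on parabolas tangent to the lines $t=\text{const}$ at the outlet. We prove a weighted estimate for such sources. The weights are chosen in spectral gaps, a device that goes back to Lax (1956) and Agmon and Nirenberg (1963).

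The third carries the equality to all higher concentrations.

**Proposition 3.4 (continuation).** *Let $D_1=D_2$ and $R_1=R_2$ on $(0,T)$, where $0<T\le\infty$. If $\Delta=0$ near $0$, then $\Delta=0$ on $[0,c_T(\xi_1)]$.*

The proof is guided by the Borel transform in time, which turns the heat equation into the wave equation and products into convolutions (Lutz, Miyake and Schäfke, 1999; Costin and Tanveer, 2006). We apply this idea along the level curves of $C$, and construct the transform without summing any series. It plays the role that Gelfand–Levitan operators play in linear parabolic inverse problems (Suzuki and Murayama, 1980).

The three propositions give the "only if" statements in (i) and (ii). For the converses, $C_1$ solves both problems on the time interval concerned, so $C_1=C_2$ by uniqueness. Part (iii) is proved in Section S5.

## 4. Conclusion

For one solute with a smooth isotherm, a complete chromatogram determines the dispersion coefficient and the isotherm at exactly those concentrations that occur in the column. Smooth free-form fitting therefore has a well-defined target, even above the peak height.

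The theorem has limitations. It gives no stability modulus or contraction rate. We have not decided whether the sign hypothesis in part (ii) can be removed, because our substitute for it uses the whole tail. Several competing solutes and a varying mobile-phase composition are not treated.

# Supplementary material

Throughout, $K$ denotes a positive constant that may change from line to line.

## S1. The forward problem

We use the following standard facts (Ladyzhenskaya, Solonnikov and Ural'ceva, 1968, Chapters III–V; Lieberman, 1996). Problem (1) has a unique bounded weak solution. It satisfies $0\le C\le\max h$, is positive for $t>0$, and is Hölder continuous. It is smooth up to the boundary, except possibly at $(0,0)$ and $(0,t_*)$. All its derivatives are bounded for $t\ge t_*+1$. We also use Schauder estimates, the strong maximum principle and Hopf's lemma.

Let $\mathcal L=-D\partial_x^2+u\partial_x$, with the homogeneous boundary conditions of (1). This operator is self-adjoint in $L^2(e^{-ux/D}dx)$, with simple eigenvalues $0<\mu_1<\mu_2<\cdots$. Its eigenfunctions satisfy $\varphi_n(L)\ne0$, because $\varphi_n'(L)=0$. Put $\lambda_n=\mu_n/p(0)$, $\lambda=\lambda_1$ and $\varphi=\varphi_1>0$. Since $(e^{-ux/D}\varphi')'<0$,

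$$
\varphi'>0\ \text{ on }[0,L),\qquad \varphi''(L)<0.\tag{3}
$$

Suppose that $w$ satisfies the homogeneous boundary conditions for large $t$, and that $p(0)w_t+\mathcal Lw=O(e^{-at})$ uniformly in $x$. Duhamel's formula gives, for each $a'<a$,

$$
w=\sum_{\lambda_n<a}b_ne^{-\lambda_nt}\varphi_n+O(e^{-a't})\quad\text{uniformly in }x.\tag{4}
$$

Call a smooth function *regular* if, as time tends to infinity, it converges with all its derivatives, uniformly in space, to a time-independent function.

**Lemma S1.1.** *The function $e^{\lambda t}C$ is regular, and its limit is a positive multiple of $\varphi$.*

*Proof.* For $t>t_*$, regard $p(C)C_t+\mathcal LC=0$ as a linear equation. A positive function $A(t)\varphi(x)$ is a supersolution if $-A'/A\le\mu_1/p(C)$, and a subsolution under the opposite inequality.

Taking $-A'/A=\mu_1/\max p(C)$ shows that $C$ decays exponentially. Hence $|\mu_1/p(C)-\lambda|\le Ke^{-\varepsilon t}$ for some $\varepsilon>0$. Taking $-A'/A=\lambda\mp Ke^{-\varepsilon t}$ then bounds $e^{\lambda t}C$ above and below by positive constants for $t\ge t_*+1$. Schauder estimates bound all its derivatives.

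Thus $p(0)C_t+\mathcal LC=O(e^{-2\lambda t})$, and (4) gives uniform convergence. Interpolation gives convergence of the derivatives. ∎

**Lemma S1.2.** *If $R_1=R_2$ on $(0,\infty)$, then $D_1=D_2$.*

*Proof.* The function $W=\int_0^tC$ satisfies $\beta(C)+\mathcal LW=0$ and $W_t=C\ge0$. Fix a small $\varepsilon>0$ and put $P_\pm=p(0)\pm\varepsilon$. On some interval $[0,t_\varepsilon]$ we have $P_-C\le\beta(C)\le P_+C$. By comparison, $W_+\le W\le W_-$ there, where $W_\pm$ corresponds to $\beta(c)=P_\pm c$.

Let a tilde denote the Laplace transform. For $\beta(c)=Pc$, direct solution gives

$$
\frac{\tilde R(z)}{\tilde h(z)}=\frac{4\varkappa\, e^{uL/2D}}{(1+\varkappa)^2e^{\varkappa uL/2D}-(1-\varkappa)^2e^{-\varkappa uL/2D}},\qquad \varkappa=\sqrt{1+4PDz/u^2}.
$$

Times $t>t_\varepsilon$ contribute $O(e^{-zt_\varepsilon})$ to the transforms of $W$ and $W_\pm$, whereas $\tilde h(z)\ge K^{-1}e^{-zt_\varepsilon/2}$ by (A.2). Letting $z\to\infty$ and then $\varepsilon\to0$, we obtain for the nonlinear problem

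$$
z^{-1/2}\log\big(\tilde R(z)/\tilde h(z)\big)\to-L\sqrt{p(0)/D}.
$$

So $R$ determines $p(0)/D$. By Lemma S1.1 it also determines $\mu_1/p(0)$, and hence $\mu_1/D$. With $a=u/2D$, the substitution $\varphi=e^{ax}\psi$ gives

$$
\frac{\mu_1}{D}=a^2+\min_{\|\psi\|_2=1}\Big(\int_0^L\psi'^2\,dx+a\psi(0)^2+a\psi(L)^2\Big).
$$

This is strictly increasing in $a$, so it determines $D$. ∎

In Sections S2–S4 we have $D_1=D_2$. We rescale $x$ and $t$ so that $D=u=1$, and keep the letter $L$ for the new length. The difference $w=C_1-C_2$ satisfies the homogeneous boundary conditions and

$$
p_1(C_1)w_t-w_{xx}+w_x+Vw=-\Delta'(C_1)\,\partial_tC_2,\qquad V=\partial_tC_2\int_0^1p_2'(C_2+sw)\,ds.\tag{5}
$$

## S2. Proof of Proposition 3.2

The function $W=\int_0^tw$ has zero initial values, satisfies the homogeneous boundary conditions, and solves

$$
bW_t+\mathcal LW=-\Delta(C_2),\qquad b=\int_0^1p_1(C_2+sw)\,ds>0.
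$$

Suppose that $\Delta\ge0$ on $[0,\varepsilon]$; the other sign is symmetric. Choose $t_1\in(0,T)$ such that $C_2\le\varepsilon$ for $t\le t_1$. The maximum principle gives $W\le0$ for those times.

At $x=L$, both $W$ and $W_x$ vanish. Hopf's lemma and the strong maximum principle therefore give $W=0$ for $t<t_1$. Hence $\Delta(C_2)=0$ there, that is, $\Delta=0$ on $[0,c_{t_1}(\xi_2)]$.

If some derivative of $\Delta$ at $0$ were nonzero, $\Delta$ would have a strict sign on an interval $(0,\varepsilon]$. This contradicts what was just proved. ∎

## S3. Proof of Proposition 3.3

By Lemma S1.2, $D_1=D_2$. By Proposition 3.2, $\Delta$ vanishes to infinite order at $0$. In particular, the two problems have the same $p(0)$, $\lambda_n$ and $\varphi_n$. Write $R=R_1=R_2$. We say that a function *decays rapidly* if it and all its derivatives decay faster than every exponential in time.

### S3.1. A normal form

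The right side of (5) decays rapidly, by Lemma S1.1. We claim that $w$ does too. Suppose that $w$ and its derivatives are $O(e^{-at})$, as is true for $a=\lambda$. Then $p(0)w_t+\mathcal Lw=O(e^{-(a+\lambda)t})$. Apply (4) with $a'=a+\lambda/2$. Since $w(L,t)=0$ and $\varphi_n(L)\ne0$, all coefficients with $\lambda_n<a'$ vanish. Thus $w=O(e^{-a't})$, and Schauder estimates give the same for its derivatives. Induction proves the claim.

For large $t$ we have $R'<0$, so we can define a large time $v=v(x,t)$ by $R(v)=C_1(x,t)$. By Lemma S1.1, $v-t$ is regular, with limit $\lambda^{-1}\log(\varphi(L)/\varphi(x))$. At $x=L$, the equation and the boundary condition give

$$
v=t,\qquad v_x=0,\qquad v_{xx}=p_1(R(t)).
$$

Together with (3), this implies $v-t\ge K^{-1}(L-x)^2$ for large $t$. Introduce

$$
d(t)=\int_0^L\sqrt{p_1(C_1)}\,dx,\qquad y=\frac1{d(t)}\int_x^L\sqrt{p_1(C_1)}\,dx',\qquad \frac{d\tau}{dt}=\frac1{d(t)^2},
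$$

and define

$$
\theta=\tau(v)-\tau(t),\qquad f(\tau(t))=-\frac{d(t)^2\,\Delta'(R(t))\,R'(t)}{p_1(R(t))}.
$$

Multiply (5) by $d^2/p_1(C_1)$. The left side becomes $w_\tau-w_{yy}+bw_y$ plus a zeroth-order term, with regular coefficients. The right side becomes $f(\tau+\theta)$ times the regular function $d(t)^2\partial_tC_2/(d(v)^2R'(v))$, which equals $1$ at the outlet.

Replacing $w$ by $w\exp(-\frac12\int_0^yb)$ removes the first-order term. We arrive at

$$
w_\tau-w_{yy}+V_0w=a\,f(\tau+\theta),\qquad w=w_y=0\ \text{at }y=0,\qquad w_y=\kappa w\ \text{at }y=1.\tag{6}
$$

Here $w$ and $f$ decay rapidly, the functions $V_0,a,\theta,\kappa$ are regular, and

$$
a=1+O(y),\qquad \theta=\tfrac12y^2+O(y^3),\qquad \theta\ge K^{-1}y^2.\tag{7}
$$

It remains to prove that $f(\tau)=0$ for large $\tau$.

### S3.2. A weighted estimate

For a parameter $\nu$, put $\delta=\nu^{-3/4}$ and $[g]=\|e^{\nu^2\tau}g\|_{L^2(\mathbb R,d\tau)}$. If $g$ also depends on $\eta$, then so does $[g]$. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\eta\in(0,1)$.

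**Lemma S3.1.** *There are a constant $K$ and a sequence $\nu\to\infty$ with the following property. Let $w,f,E$ be smooth, decay rapidly, and vanish for all sufficiently negative $\tau$. Suppose that*

$$
w_\tau-w_{\eta\eta}=f(\tau+\eta^2/2)+E\ \text{ on }(0,1)\times\mathbb R,\qquad w=w_\eta=0\ \text{at }\eta=0.
$$

*Then $N:=[f]+\nu^2\sup_\eta[w]+\delta^{-1/2}\|[w_{\eta\eta}]\|_{L^2(0,2\delta)}$ satisfies*

$$
N\le K\Big(\nu[w_\eta(1,\cdot)]+\nu\|[E]\|_1+\|\min(\eta,\delta)^{-1/2}[E]\|_2\Big).\tag{8}
$$

*Proof.* For $\omega\in\mathbb R$, let $k^2=\nu^2+i\omega$ with $\operatorname{Re}k>0$, and put $b=|\operatorname{Im}k|$. Then $(\operatorname{Re}k)^2=\nu^2+b^2$ and $\nu\le|k|\le\nu+2b$. The transform $\hat g=\int e^{k^2\tau}g\,d\tau$ gives

$$
\hat w''+k^2\hat w=S:=-\hat f\,e^{-k^2\eta^2/2}-\hat E,\qquad \hat w(0)=\hat w'(0)=0.
$$

Put $\mathcal E=\nu|\hat w'(1)|+\nu\|\hat E\|_1+\|\min(\eta,\delta)^{-1/2}\hat E\|_2$.

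*The source.* Multiplying by $\cos k(1-\eta)$ and integrating gives

$$
\hat f\,m(k)=-\hat w'(1)-\int_0^1\hat E\cos k(1-\eta)\,d\eta,\qquad m(k)=\int_0^1e^{-k^2\eta^2/2}\cos k(1-\eta)\,d\eta.
$$

Write $\int_0^\infty e^{-x^2/2+ix}dx=Ae^{i\alpha}$. Here $A>0$, because the real part is positive. Deform $[0,1]$ into the two rays $\eta=x/k$ and $\eta=1+x/k$, $x\ge0$. This gives

$$
k\,m(k)=A\cos(k-\alpha)-\int_0^\infty e^{-(k+x)^2/2}\cos x\,dx=A\cos(k-\alpha)+O(e^{-\nu^2/2}).
$$

Choose $\nu=\alpha+n\pi$ with $n$ a large integer. We have $|\cos(k-\alpha)|^2=\cos^2(\operatorname{Re}k-\alpha)+\sinh^2b$, and $\operatorname{Re}k=\nu+O(\nu^{-1})$ when $b\le1$. Hence $|k\,m(k)|\ge K^{-1}e^b$ for all $\omega$. Since $|\cos k(1-\eta)|\le e^{b(1-\eta)}$,

$$
|\hat f|\le K(\nu+2b)\Big(e^{-b}|\hat w'(1)|+\int_0^1e^{-b\eta}|\hat E|\,d\eta\Big)\le K\mathcal E.
$$

The last step uses $2b\|\eta^{1/2}e^{-b\eta}\|_2\le1$. As $|e^{-k^2\eta^2/2}|=e^{-\nu^2\eta^2/2}$ and $\nu^{-1}\le\delta$, it follows that

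$$
\|S\|_1\le K\mathcal E/\nu,\qquad \|S\|_2\le K\delta^{1/2}\mathcal E.
$$

*The solution.* Choose $\ell=\pm ik$ with $\operatorname{Re}\ell=b$, and put $J_\pm=\hat w'\pm\ell\hat w$. Then

$$
J_-(\eta)=\int_0^\eta e^{-\ell(\eta-x)}S\,dx,\qquad J_+(\eta)=e^{-\ell(1-\eta)}J_+(1)-\int_\eta^1e^{-\ell(x-\eta)}S\,dx,
$$

and $J_+(1)=2\hat w'(1)-J_-(1)$. Thus $|J_\pm|\le K\mathcal E/\nu$, and so $\nu|k||\hat w|\le K\mathcal E$.

We also claim that $|k|^2\|\hat w\|_{L^2(0,2\delta)}\le K\delta^{1/2}\mathcal E$. If $b\le\nu$, this follows from the preceding bound, as $|k|\le3\nu$. If $b>\nu$, then $|k|\le3b$. Young's inequality, with $2\delta\le1/2$, gives

$$
b\|J_\pm\|_{L^2(0,2\delta)}\le\|S\|_2+Kbe^{-b/2}\delta^{1/2}|J_+(1)|,
$$

which proves the claim.

By the equation for $\hat w$, we conclude that

$$
|\hat f|+\nu^2\sup_\eta|\hat w|+\delta^{-1/2}\|\hat w''\|_{L^2(0,2\delta)}\le K\mathcal E.
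$$

Take the $L^2(d\omega)$ norm. Plancherel's theorem and Minkowski's inequality give (8). ∎

### S3.3. Absorbing the errors

Fix a large $\tau_0$. Let $\chi$ be smooth, equal to $0$ for $\tau\le\tau_0$ and to $1$ for $\tau\ge\tau_0+1$. Replace $w,f$ by $\chi w,\chi f$. This adds to the right side of (6) the term

$$
E_0=\chi'w+a\,\big(\chi(\tau)-\chi(\tau+\theta)\big)f(\tau+\theta),
$$

written with the original $w$ and $f$. It is $O(y^2)$ and is supported in a bounded time interval ending at $\tau_0+1$. We extend the new $w$ and $f$ by zero to earlier times.

Let $\chi_0$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Change the space variable to

$$
\eta=y+\chi_0(y/\delta)\big(\sqrt{2\theta}-y\big).
$$

By (7), $\eta_y=1+O(y)$, $\eta_{yy}=O(1)$ and $\eta_\tau=O(y^2)$, uniformly in $\delta$. For small $\delta$ this is a diffeomorphism of $[0,1]$. It is the identity for $\eta\ge2\delta$, and $\theta=\eta^2/2$ for $\eta\le\delta/2$.

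The equation now has the form in Lemma S3.1, with $E=E_0+E_1$ and

$$
E_1=(\eta_y^2-1)w_{\eta\eta}+(\eta_{yy}-\eta_\tau)w_\eta-V_0w+\big\{af(\tau+\theta)-f(\tau+\eta^2/2)\big\}.
$$

For $\eta\le\delta/2$, the term in braces has weighted norm at most $K\eta[f]$. For $\eta\ge\delta/2$, its norm is at most $Ke^{-\nu^2\delta^2/K}[f]\le K\nu^{-2}[f]$. Here we use (7), together with the fact that $\tau\mapsto\tau+\theta$ has derivative at least $1/2$ at fixed $\eta$. That fact holds by regularity when $\tau_0$ is large.

For $\eta\le2\delta$, the zero Cauchy data and the Cauchy–Schwarz inequality give $[w]+[w_\eta]\le K(\eta\delta)^{1/2}N$. Altogether,

$$
[E_1]\le
\begin{cases}
K\eta[w_{\eta\eta}]+K(\eta\delta)^{1/2}N,&\eta\le2\delta,\\
K\nu^{-2}N,&\eta\ge2\delta.
\end{cases}
$$

The boundary condition gives $[w_\eta(1,\cdot)]\le K\nu^{-2}N$. Substitution in (8) yields

$$
N\le K\big(\nu\delta^2+\delta+\nu^{-1}\big)N+K\nu e^{\nu^2(\tau_0+1)}.
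$$

The bracket is $O(\nu^{-1/2})$, and $N$ is finite by rapid decay. Hence $[f]\le K\nu e^{\nu^2(\tau_0+1)}$ along a sequence $\nu\to\infty$. This forces $f=0$ for $\tau>\tau_0+1$. Thus $\Delta'(R(t))=0$ for large $t$. Since $\Delta(0)=0$, we obtain $\Delta=0$ near $0$. ∎

## S4. Proof of Proposition 3.4

### S4.1. A convolution product

For even functions $a,b$ of a variable $y$, define

$$
(a\star b)(y)=\frac{\partial}{\partial y}\Big(\frac{y}{4\pi}\int_{S^2}a(y\omega_1)\,b(y\omega_2)\,d\omega\Big).
$$

This is an even function, and the product is continuous from $C^{k+1}\times C^{k+1}$ to $C^k$. Any other variables are treated as parameters.

**Lemma S4.1.** *On sufficiently smooth even functions, $\star$ is commutative and associative, has unit $1$, and satisfies $(a\star b)(0)=a(0)b(0)$. The operator $\partial_y^2$ and derivatives in parameters obey the Leibniz rule. For $0\le y\le1$, with $\|\cdot\|$ the supremum norm on $[0,y]$,*

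$$
|a\star b|(y)\le(\|a\|+\|a'\|)\,\|b\|,\tag{9}
$$

$$
|a\star b''-a(0)b''|(y)\le(\|a''\|+\|a'''\|)\,\|b'\|.\tag{10}
$$

*Proof.* Let $e_n=y^{2n}/(2n)!$. The spherical mean of $\omega_1^{2m}\omega_2^{2n}$ is $(2m-1)!!\,(2n-1)!!/(2m+2n+1)!!$. Hence $e_m\star e_n=\binom{m+n}{m}e_{m+n}$. The correspondence $e_n\leftrightarrow z^n/n!$ therefore takes $\star$ to the ordinary product and $\partial_y^2$ to $d/dz$. The algebraic statements follow by density of polynomials.

Let $\bar a(\varrho)=\frac1{2\pi}\int_0^{2\pi}a(\varrho\cos\vartheta)\,d\vartheta$. The expression differentiated in the definition equals $\int_0^y\bar a(\sqrt{y^2-\eta^2})\,b(\eta)\,d\eta$. Thus

$$
(a\star b)(y)=a(0)b(y)+y\int_0^yM\big(\sqrt{y^2-\eta^2}\big)\,b(\eta)\,d\eta,
$$

where

$$
M(\varrho)=\frac{\bar a'(\varrho)}{\varrho}=\frac1{2\pi}\int_0^{2\pi}a''(\varrho\cos\vartheta)\sin^2\vartheta\,d\vartheta.
$$

The bound $|M(\varrho)|\le2\|a'\|/(\pi\varrho)$ gives (9). Also $|M|\le\|a''\|/2$, and the total variation of $M$ on $[0,y]$ is at most $\|a'''\|/2$. One integration by parts gives (10). ∎

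### S4.2. The transmuted equation

**Lemma S4.2.** *Let $p(c)>0$ and $X(c,t)$ be smooth near $(c_0,t_0)$, with $X_c\ne0$. Near $(c_0,0,t_0)$ there is a $C^{10}$ function $Y(c,y,t)$, even in $y$, such that*

$$
Y_{cc}=Y_c\star Y_c\star(pY_{yy}-1),\qquad Y(c,0,t)=X(c,t).\tag{11}
$$

*Proof.* Put

$$
n=\sqrt p\,|X_c|,\qquad s(c,t)=\int_{c_0}^cn\,dc'.\tag{12}
$$

In the variables $(s,y,t)$, equation (11) reads

$$
Y_{yy}-Y_{ss}=\mathcal N(Y):=\frac{n_s}{n}Y_s+Y_s\star Y_s-B\star Y_{yy},\qquad B=p\,Y_s\star Y_s-1.
$$

Because $pX_s^2=1$, the function $B$ vanishes at $y=0$ whenever $Y=X$ there.

Consider a formal series $\sum_jY^{(j)}(s,t)e_j(y)$ with $Y^{(0)}=X$. Since $B$ has no constant term, the coefficient of $e_j$ in $\mathcal N$ involves only $Y^{(0)},\dots,Y^{(j)}$. The equation therefore determines $Y^{(j+1)}$ recursively. By Borel's lemma, some smooth even function $Y^\circ$ has this Taylor series.

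Call a function *flat* if it vanishes to infinite order at $y=0$. By (9), the $\star$-product of a smooth function and a flat function is flat. So $\mathcal N(Y^\circ+Z)-Y^\circ_{yy}+Y^\circ_{ss}$ is flat whenever $Z$ is smooth, even and flat.

Work on $\{|s|+|y|\le r,\ |t-t_0|\le r\}$, with $r\le1$ small. Put $\mathcal D^\alpha=\partial_s^{\alpha_1}\partial_t^{\alpha_2}\partial_y^{2\alpha_3}$ and

$$
|a|_*=\sum_{|\alpha|\le10}\sup|\mathcal D^\alpha a|,\qquad \|Y\|_*=|Y|_*+|Y_s|_*+|Y_y|_*.
$$

For even $a$, we have $\sup|a_y|\le\sup|a_{yy}|$. With $K$ independent of $r$, even functions satisfy

$$
|a\star b|_*\le K|a|_*|b|_*,\qquad |B\star Y_{yy}|_*\le K|B|_*\|Y\|_*\quad\text{if }B|_{y=0}=0.\tag{13}
$$

For the first bound, each Leibniz term has a factor of order at most $9$, which we use as $a$ in (9). For the second, apply (10) to the term $B\star\mathcal D^\alpha Y_{yy}$. In every other term, the factor coming from $Y_{yy}$ equals $\mathcal D^{\alpha'}Y$ with $|\alpha'|\le10$, and we use it as $a$ in (9).

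By (13), the map $Z\mapsto\mathcal N(Y^\circ+Z)$ is bounded and Lipschitz from $\|\cdot\|_*$ to $|\cdot|_*$ on the set of smooth even flat $Z$ with $\|Z\|_*\le1$. The constants are independent of $r$.

D'Alembert's operator

$$
\mathcal S\Phi(s,y,t)=\frac12\int_0^y\int_{s-y+\eta}^{s+y-\eta}\Phi(s',\eta,t)\,ds'\,d\eta
$$

preserves smooth even flat functions and commutes with $\mathcal D^\alpha$ on them. Hence $\|\mathcal S\Phi\|_*\le Kr|\Phi|_*$ for such functions. For small $r$, the map

$$
Z\mapsto\mathcal S\big(\mathcal N(Y^\circ+Z)-Y^\circ_{yy}+Y^\circ_{ss}\big)
$$

is thus a contraction of that set into itself. Its iterates converge in $\|\cdot\|_*$, which dominates the $C^{10}$ norm. Adding $Y^\circ$ to the limit gives the solution. ∎

We will twice use the following observation. Let $Y,n,s$ be as above, and let $Z$ be even in $y$ and satisfy

$$
Z_{cc}=p\,Y_c\star Y_c\star Z_{yy}+b\star Z_c+\Phi,\tag{14}
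$$

with $b$ bounded in $C^1$. The value of $p\,Y_c\star Y_c$ at $y=0$ is $n^2$. By (9) and (10), the functions $J_\pm=Z_c\pm nZ_y$ therefore satisfy, for fixed $t$,

$$
\big|(\partial_c\mp n\partial_y)J_\pm-\Phi\big|(c,y)\le K\sup_{|\eta|\le|y|}\big(|J_+|+|J_-|\big)(c,\eta).\tag{15}
$$

The characteristics of the two operators are the lines $s\pm y=\text{const}$.

### S4.3. The continuation argument

Let $c_0=\sup\{c:\Delta=0\text{ on }[0,c]\}>0$. Suppose, for a contradiction, that $c_0<c_T(\xi_1)$.

**Step 1: the first crossing.** Let $t_0$ be the supremum of the times $t$ such that $C_1\le c_0$ on $[0,L]\times[0,t]$. Then $0<t_0<\min(T,t_*)$, since the maximum of $C_1$ cannot increase after $t_*$. By uniqueness, $C_1=C_2$ up to time $t_0$.

By the strong maximum principle and Hopf's lemma, $C_1(\cdot,t_0)$ equals $c_0$ only at $x=0$, and its slope there is negative. So there are $x_0,\varepsilon>0$ such that, for $|t-t_0|<\varepsilon$ and $m=1,2$,

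$$
\partial_xC_m<0\ \text{ on }[0,x_0],\qquad C_m<c_0\ \text{ on }[x_0,L].
$$

We consider only such $t$, and decrease $\varepsilon$ as needed. All constants below are independent of $t$. Put $\gamma_m(t)=C_m(0,t)$.

Where both $C_m<c_0$, the right side of (5) vanishes. Each time slice of this set is an interval ending at $L$, and $w=w_x=0$ at $L$. Extend $w$ by zero past $L$, and extend the coefficients smoothly.

We apply horizontal unique continuation (Mizohata, 1958; Saut and Scheurer, 1987). It states that if a solution of a homogeneous linear second-order parabolic equation with smooth coefficients vanishes on an open set, then it vanishes on every segment $t=\text{const}$ in its domain that meets that set. Thus $w=0$ on all these slices.

Let $\mathcal O=\{t:\gamma_1(t)>c_0\}$. For $t\notin\mathcal O$, we obtain $\gamma_1=\gamma_2\le c_0$. For $t\in\mathcal O$, both $\gamma_m$ exceed $c_0$, and the two profiles cross $c_0$ at the same point with the same slope.

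**Step 2: level-set coordinates.** Extend $C_m$ smoothly across $x=0$ near $t_0$, in any way. Let $X_m(\cdot,t)$ be the local inverse of $C_m(\cdot,t)$. Equation (1) becomes

$$
\partial_c^2X_m=(\partial_cX_m)^2\,(p_m\partial_tX_m-1)\qquad\text{for }c\le\gamma_m(t).\tag{16}
$$

At $c=\gamma_m(t)$ we have

$$
X_m=0,\qquad \partial_cX_m=\frac1{\gamma_m-h},\qquad \partial_tX_m=-\gamma_m'\,\partial_cX_m.\tag{17}
$$

Here $\gamma_m-h=\partial_xC_m(0,t)$ is bounded away from zero.

Let $Y_m,n_m,s_m$ be given by Lemma S4.2 and (12), with a common radius $r$. Put $\rho_m(t)=s_m(\gamma_m(t),t)$. It is positive on $\mathcal O$ and tends to $0$ as $t\to t_0$.

**Step 3: a linear heat equation.** Let $H=(\partial_t-\partial_y^2)Y_m$, with $c$ held fixed. The operator $\partial_t-\partial_y^2$ obeys the Leibniz rule for $\star$ and annihilates $p_m(c)$. Applying it to (11) shows that $H$ satisfies (14), with $Y=Y_m$ and $\Phi=0$.

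Evaluate (11) at $y=0$ and compare with (16). This gives $H(c,0,t)=0$ for $c\le\gamma_m(t)$, and $H_y(c,0,t)=0$ by evenness. For $t\in\mathcal O$, integrate (15) along characteristics from $y=0$, within the region

$$
-r+|y|\le s_m\le\rho_m(t)-|y|.
$$

Gronwall's inequality in $|y|$ gives $H=0$ in this region. Hence $Y_m(c_0,y,t)$ and $\partial_cY_m(c_0,y,t)$ solve the linear heat equation in $(y,t)$ on the open set

$$
\Omega=\{(y,t):t\in\mathcal O,\ |y|<\min(\rho_1(t),\rho_2(t))\}.
$$

The differences $Y_1-Y_2$ and $\partial_c(Y_1-Y_2)$, taken at $c=c_0$, are even in $y$. By Step 1, they vanish at $y=0$. The heat equation then makes all their $y$-derivatives vanish at $y=0$. Solutions of the heat equation are analytic in $y$, so

$$
Y_1=Y_2,\qquad \partial_cY_1=\partial_cY_2\qquad\text{on }\{c_0\}\times\Omega.\tag{18}
$$

**Step 4: a stable sideways estimate.** Fix $t\in\mathcal O$, and choose $\{i,j\}=\{1,2\}$ so that $\rho_i(t)\le\rho_j(t)$. Subtracting the equations (11) shows that $Z=Y_i-Y_j$ satisfies (14), with $Y=Y_i$, $p=p_i$ and

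$$
b=\partial_c(Y_i+Y_j)\star(p_j\partial_y^2Y_j-1),\qquad \Phi=(p_i-p_j)G,\qquad G=\partial_cY_i\star\partial_cY_i\star\partial_y^2Y_j.
$$

We now use $c$ as the evolution variable, in the triangle

$$
c\ge c_0,\qquad s_i(c,t)+|y|\le\rho_i(t).
$$

For small $\varepsilon$, it lies in the domains of both $Y_m$. Its apex is $(\gamma_i(t),0)$. By (18), the functions $\tilde J_\pm=J_\pm-(\beta_i-\beta_j)G$ vanish on its base $c=c_0$. By (15),

$$
|(\partial_c\mp n_i\partial_y)\tilde J_\pm|\le K|\Delta(c)|+K\sup_{|\eta|\le|y|}\big(|\tilde J_+|+|\tilde J_-|\big)(c,\eta).
$$

Characteristics traced back to the base stay in the triangle. Gronwall's inequality in $c$ gives $|\tilde J_\pm|\le K\int_0^c|\Delta|$. Set $y=0$, and integrate once more to bound $Z$ itself. For $c_0\le c\le\gamma_i(t)$, we obtain

$$
|X_i-X_j|+\big|\partial_cX_i-\partial_cX_j-(\beta_i-\beta_j)\,G(c,0,t)\big|\le K\int_0^c|\Delta|.\tag{19}
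$$

**Step 5: the inlet condition.** Put

$$
I(t)=\int_0^{\gamma_1(t)}|\Delta|+\int_0^{\gamma_2(t)}|\Delta|,\qquad \bar I(t)=\sup_{t_0-\varepsilon<t'\le t}I(t').
$$

For $t\in\mathcal O$, take $c=\gamma_i$ in (19). Since $X_i(\gamma_i,t)=X_j(\gamma_j,t)=0$ and $|\partial_cX_j|$ is bounded below,

$$
|\gamma_1-\gamma_2|\le KI.\tag{20}
$$

By Step 1, this also holds outside $\mathcal O$.

The second identity in (17), together with (20), gives $|\partial_cX_i-\partial_cX_j|\le KI$ at $c=\gamma_i$. Hence (19) yields $|\Delta(\gamma_i)\,G(\gamma_i,0,t)|\le KI$. Moreover,

$$
G(\gamma_i,0,t)=(\partial_cX_i)^2\,\partial_y^2Y_j(\gamma_i,0,t),\qquad \partial_y^2Y_j(\gamma_j,0,t)=-\gamma_j'\,\partial_cX_j(\gamma_j,t).
$$

The second formula follows from $H=0$ and (17). By (20), interchanging the arguments $\gamma_i$ and $\gamma_j$ costs only $O(I)$. Therefore

$$
\big(|\Delta(\gamma_1)|+|\Delta(\gamma_2)|\big)\,|\gamma_j'|\le KI.\tag{21}
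$$

**Step 6: conclusion.** We need (21) with $\gamma_i'$ as well. Since $\Delta(c)^2=2\int_0^c\Delta\Delta'$, we have $|\Delta(\gamma_m)|\le KI^{1/2}$.

The function $g=\gamma_1-\gamma_2$ is smooth and vanishes for $t\le t_0$; extend it by zero to all earlier times. Landau's inequality on $(-\infty,t]$ states that $\sup|g'|^2\le4\sup|g|\,\sup|g''|$. With (20), it gives $|\gamma_1'-\gamma_2'|\le K\bar I^{1/2}$. Combining these bounds with (21),

$$
|I'|\le\sum_{m=1}^2|\Delta(\gamma_m)|\,|\gamma_m'|\le K\bar I\qquad\text{on }\mathcal O.
$$

Outside $\mathcal O$ we have $I'=0$. Thus $\bar I(t)\le K\int_{t_0}^t\bar I$, and so $I=0$ on $[t_0,t_0+\varepsilon)$.

By the definition of $t_0$, the function $\gamma_1$ exceeds $c_0$ somewhere in that interval. So $\Delta$ vanishes on an interval larger than $[0,c_0]$, a contradiction. ∎

## S5. Proof of Theorem 3.1(iii)

The map $\xi\mapsto R(\xi,t)$ is continuous on $\Xi$. Indeed, along a convergent sequence of parameters, the solutions obey uniform Hölder and energy bounds on bounded time intervals. Every subsequential limit is then the unique weak solution of the limiting problem.

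Since $0\le R\le\max h$, the function

$$
\Lambda(\xi)=\frac1{2\sigma^2}\,\mathbb E\big(R(\xi,t_1)-R(\xi^*,t_1)\big)^2
$$

is continuous as well. By the strong law of large numbers in the separable Banach space $C(\Xi)$, the log-likelihood ratio of $\xi$ against $\xi^*$, divided by $n$, converges to $-\Lambda$ uniformly on $\Xi$, almost surely.

Let $\mathcal B\subset\Xi$ be the compact set appearing in (iii). By part (i), $\Lambda$ has no zero on $\mathcal B$. Hence $\Lambda\ge3a$ on $\mathcal B$ for some $a>0$. The neighborhood $U=\{\Lambda<a\}$ of $\xi^*$ has positive prior mass. Bayes' formula now gives $\Pi_n(\mathcal B)\le e^{-na}/\Pi(U)$ for all large $n$, almost surely. ∎
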